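# Policy Teaching by Lottery: Square-Root and Cube-Root Laws for Joint Environment Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an attacker gains by poisoning the rewards and the transitions of a Markov decision process together. In the framework of Rakhsha et al. (2020b), the attacker pays an $\ell_p$ cost to make a target policy optimal with margin $\epsilon$. We determine the worst-case cost, up to constant factors, as a function of the number of states $n$, the margin, the discount factor, the floor on transition probabilities and the two cost weights. For discounted agents and the $\ell_1$ cost, it is $\Theta(\sqrt n)$ at vanishing margin and $\Theta(n^{2/3})$ at margin $1/n$, whereas poisoning one component alone can cost $\Omega(n)$. For average-reward agents and a small enough floor, every policy can be forced with constant margin at a cost independent of $n$. At vanishing margin, we also characterize the cost of each individual instance by convex programs. This gives a constant-factor approximation to the non-convex attack problem and shows that the saving over the usual baselines is quadratic on every expensive instance.

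## 1 Introduction

In an environment poisoning attack, an adversary edits a Markov decision process (MDP) so that a reinforcement learning (RL) agent adopts a policy of the adversary's choice. Rakhsha et al. (2020b) allowed the adversary to edit rewards and transitions at once, and their experiments show that this can be much cheaper than editing either alone. Their Theorem 1 bounds the optimal cost below by the *largest* advantage of a non-target action, up to a coefficient. It bounds the cost above by essentially the $\ell_p$-norm of *all* these advantages. The bounds can differ by a factor of order $n^{1/p}$.

One might expect the upper bound to be close to the truth, with the joint attack simply using the cheaper tool at each state-action pair. We ask whether the two tools can instead multiply each other's effect, and by how much.

They can. The attacker creates one state of value $L$ and sends each target action there with probability about $1/L$. The prize is paid for once and used everywhere, so the $\ell_1$ cost is about $L+n/L$. We call this a *lottery attack*, and we show that lottery attacks are essentially optimal.

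### 1.1 Overview of our Results and Contributions

**Cost in the worst case.** Let $\gamma$ be the discount factor, let $\delta$ be the fraction of each transition probability that the attacker must leave in place, and put $\kappa=1-\gamma+\gamma\delta$. For fixed cost weights and a fixed number of actions, one plus the worst-case cost has order
$$1+\epsilon+\kappa\epsilon n+\big(\kappa\, n^{1/p}\big)^{1/2}+\big(\kappa\epsilon\, n^{1+2/p}\big)^{1/3}$$
(Theorem 1). This covers both the discounted and the average reward criteria. For $p=1$ and vanishing margin, we obtain the leading constant as $\delta/(1-\gamma)\to0$ (Theorem 2).

**Cost on a given instance.** We give a family of convex programs whose value brackets the optimal cost and whose solutions yield attacks (Theorem 3). For positive margins, this result requires $\gamma<1$ and loses a factor $(1-\gamma)^3/10$ in the margin.

**Comparison with restricted attacks.** At vanishing margin and up to constants, the optimal joint cost is at least the square root of the reward-only cost. It is at most the square root of the transition-only cost, and of the cost of attacks that edit only non-target actions (Corollary 1).

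### 1.2 Additional Related Work

**Offline poisoning.** Policy teaching through rewards goes back to Zhang and Parkes (2008). The cost bounds of Ma et al. (2019, Theorem 2) and Rakhsha et al. (2020a, Theorem 1) concern reward poisoning and also have a gap that grows with the size of the instance. Banihashem et al. (2022) extend reward design to sets of target policies. Xu et al. (2021) and Hu et al. (2026) develop attacks on dynamics and on learned world models. To our knowledge, Theorem 1 of Rakhsha et al. (2020b) remains the best bound for the joint problem.

**Online poisoning.** Zhang et al. (2020) and Escamilla et al. (2026) study when online reward poisoning is feasible. Rangi et al. (2022) combine reward and action manipulation. Their square-root cost refers to the number of learning rounds and is unrelated to ours.

**Borrowed ideas.** Rakhsha et al. (2020a,b) redirect probability to the lowest-valued *existing* state. Our attacks manufacture the extreme states. Trading the size of a payment against its probability is the idea behind Becker's (1968) theory of fines. Lemma 2 adapts the span contraction argument of Ma et al. (2019) and Rakhsha et al. (2020b).

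## 2 Environment and RL Agent

An MDP is $M=(S,A,R,P,\gamma)$ with $n=|S|\ge3$, $m=|A|\ge2$, $\gamma\in(0,1]$ and initial distribution $d_0$. We assume ergodicity: every deterministic policy induces an irreducible chain. A policy $\pi$ has a positive state distribution $\mu^\pi$ and a score $\rho^\pi$, given by
$$\mu^\pi=(1-\gamma)d_0+\gamma\mu^\pi P_\pi,\qquad \rho^\pi=\sum_s\mu^\pi(s)R(s,\pi(s)).\tag{1}$$
The agent is an offline planner that maximizes the score. The case $\gamma=1$ is the average reward criterion.

Fix a target policy $\pi_\dagger$, and call $(s,\pi_\dagger(s))$ a *target pair*. The target has *margin* $\epsilon\ge0$ if its score exceeds that of every other deterministic policy by at least $\epsilon$. The *neighbor* $\pi_\dagger\{s;a\}$ plays $a$ at $s$ and follows $\pi_\dagger$ elsewhere. We denote its state distribution by $\mu^{s,a}$.

For $V\in\mathbb R^S$ and $g\in\mathbb R$, define the *residual*
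$$e(s,a)=R(s,a)-g+\gamma P(s,a)V-V(s),$$
where $P(s,a)V=\sum_{s'}P(s,a,s')V(s')$. We call $(V,g)$ a *certificate* if $e$ vanishes on target pairs. The Bellman equations of $\pi_\dagger$ always provide one. By shifting $V$ and adjusting $g$, we can make it *centered*, meaning $\max V=-\min V$. We write $sp(V)=\max V-\min V$.

**Lemma 1** (Rakhsha et al., 2020b, Lemma 1 and Corollary 1). *Given a certificate,*
$$\rho^{\pi_\dagger}-\rho^{\pi_\dagger\{s;a\}}=-\mu^{s,a}(s)\,e(s,a).$$
*The target has margin $\epsilon$ if and only if this quantity is at least $\epsilon$ at all non-target pairs.*

For $\epsilon=0$, this is the usual Bellman optimality condition $e\le0$.

## 3 Attack Model and Problem Formulation

Overlines refer to the original MDP and hats to the poisoned one. We normalize $\overline R$ to $[0,1]$. An *attack* is a pair $(\widehat R,\widehat P)$ with $\widehat P\ge\delta\overline P$, where $\delta\in(0,1)$. This floor preserves ergodicity.

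Let $t(s,a)$ be the total variation distance between $\widehat P(s,a)$ and $\overline P(s,a)$. Given weights $C_r,C_p>0$, the *local cost* is
$$c(s,a)=C_r\,|\widehat R(s,a)-\overline R(s,a)|+2C_p\,t(s,a).$$
The *cost* $c$ is the $\ell_p$-norm of the local costs, for $p\in[1,\infty]$. Problem (P1) of Rakhsha et al. (2020b) is
$$J_\epsilon=\inf\{c:\ \pi_\dagger\text{ has margin }\epsilon\text{ in }\widehat M\}.\tag{P1}$$
Lowering all non-target rewards slightly shows that $J_0=\lim_{\epsilon\downarrow0}J_\epsilon$.

We use the abbreviations
$$C=C_r+C_p,\qquad N=n^{1/p},\qquad k=(2m)^{1/p},$$
$$\kappa=1-\gamma(1-\delta),\qquad \kappa_0=1-\gamma+\gamma\delta\overline\alpha,\qquad \zeta=\kappa/\kappa_0\ge1.$$
Here $\overline\alpha$ is the smallest overlap $\sum_y\min\{\overline P(s,a,y),\overline P(s',a',y)\}$ between two rows of $\overline P$. Note that $\zeta\le\min\{1/\overline\alpha,\,1+\delta/(1-\gamma)\}$. **Throughout, we assume $\kappa\le1/2$.** In the experiments of Rakhsha et al. (2020b), $\kappa\le0.0101$ and $\zeta\le10$.

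## 4 Attacks in the Worst Case

### 4.1 Worst Case: Key Ideas

Our first lemma turns any joint attack into a reward attack of at most quadratically larger size.

**Lemma 2.** *Let $\kappa_0>0$. Consider an attack of cost $c$ with centered certificate $(V,g)$, and put*
$$c_+=c+C,\qquad x=\widehat R-\overline R+\gamma(\widehat P-\overline P)V.$$
*Then $(\overline R+x,\overline P)$ has the same residuals as $\widehat M$. The number $g$ lies between the smallest and largest values of $\widehat R$ on target pairs, and*
$$sp(V)\le\frac{sp(\widehat R_{\pi_\dagger})}{\kappa_0}\le\frac{2c_+}{C_r\kappa_0},$$
$$|x(s,a)|\le|\widehat R(s,a)-\overline R(s,a)|+\gamma\,t(s,a)\,sp(V)\le\frac{c(s,a)\,c_+}{C_rC_p\kappa_0}.$$

Our second lemma is a template for going in the other direction. Let $Z=\{z_+,z_-\}$ consist of the two states $z$ with the smallest inflow $\sum_{s,a}\overline P(s,a,z)$. We give them the values $\pm L$. If the agent stays in such a state for about $1/\kappa$ steps, this needs a reward of only about $\kappa L$.

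**Lemma 3** (Lottery attack). *Suppose we are given:*

- *numbers $L\ge1/\kappa$ and $|g|\le\kappa L$, and a function $V$ with $\|V\|_\infty\le L/4$;*
- *a distribution $\omega$ on $S$;*
- *numbers $e(z,a)$ for $z\in Z$, with $|e(z,a)|\le2\kappa L$;*
- *for $s\notin Z$, distributions $Q(s,a)$ within total variation $\overline P(s,a,Z)+\tau(s,a)$ of $\overline P(s,a)$.*

*Set $Q(z,a)=(1-\kappa)\mathbf 1_z+\kappa\omega$ for $z\in Z$, and $\widehat P=\delta\overline P+(1-\delta)Q$. Let $\widehat V(z_\pm)=\pm L$, and $\widehat V=V$ off $Z$.*

*Then there are rewards $\widehat R$ for which the residual of $(\widehat V,g)$ equals $e(z,a)$ on $Z$, and equals*
$$\overline R(s,a)-g+\gamma\overline P(s,a)V-V(s)+(1-\kappa)\big(Q(s,a)\widehat V-\overline P(s,a)V\big)\tag{2}$$
*off $Z$. The attack costs at most $2C_p\|\tau\|_p+k(4C_p+10C_r\kappa L)$.*

Both lemmas are proved in Appendix B.

### 4.2 Worst Case: Theoretical Analysis

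One instance gives all our worst-case lower bounds. Split $S$ into $S_1$ and $S_2$ with $|S_1|=\lceil n/2\rceil$, and let
$$\nu=(1-\tfrac1n)\,\mathrm{unif}(S_1)+\tfrac1n\,\mathrm{unif}(S).$$
In the instance $M^\star$, the initial distribution and all rows of $\overline P$ equal $\nu$. Target pairs have reward $0$, and all other pairs have reward $1$.

**Theorem 1.** *For $\epsilon\ge0$, let*
$$\Psi=C+C_r\epsilon(1+\kappa n)+\big(C_rC_p\,\kappa N\big)^{1/2}+\big(C_rC_p^2\,\kappa\epsilon nN^2\big)^{1/3}.$$
*Every instance satisfies $J_\epsilon=O(k\Psi)$, with an absolute implied constant. The instance $M^\star$ satisfies $J_\epsilon\ge\Psi/15-C$.*

For $p=1$ and fixed $\gamma<1$, $m$, $C_r$ and $C_p$, the worst-case cost therefore has three regimes.

| Margin | $\epsilon\le n^{-3/2}$ | $n^{-3/2}\le\epsilon\le1$ | $\epsilon\ge1$ |
|---|---|---|---|
| Cost | $\Theta(\sqrt n)$ | $\Theta(\epsilon^{1/3}n)$ | $\Theta(\epsilon n)$ |

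For $\gamma=1$ we have $\kappa=\delta$. The cost is then $O(1+\epsilon)$ on every instance as soon as $\delta\le n^{-1-2/p}$. The floor $\delta$ was introduced as a regularity condition, but it is the only reason why size protects an average-reward planner.

*Proof sketch.* **Upper bound on the cost.** By Lemma 1, a margin is the product of how often a state is visited and how bad a deviation there is. The attacker scatters probability $\theta$ from every pair, so that each state is visited with frequency at least about $\theta/n$. Each deviation is sent to $z_-$ with probability $\theta$, which loses about $\theta L$. The margin is about $\theta^2L/n$ and the cost is about $\kappa L+N\theta+N/L$. Balancing these gives the square root and the cube root.

**Lower bound on the cost.** A budget limits three things: the range of values, the probability moved at a typical pair, and the traffic brought to a typical state of $S_2$. The product of the three must pay for the margin. The full proof is in Appendix C. ∎

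For $p=1$ and $\epsilon=0$, a single prize state suffices and the constants can be tracked.

**Theorem 2.** *Let $p=1$. Every instance satisfies*
$$J_0\le\sqrt{8C_rC_p(\kappa+\gamma\delta m)\,n/\gamma}+4mC,$$
*and $M^\star$ satisfies $J_0\ge\sqrt{8C_rC_p\kappa n/\gamma}-2C$.*

## 5 Attacks on a Given Instance

### 5.1 Given Instance: Key Ideas and Attack Problem

Lemmas 2 and 3 suggest that a budget $B$ simulates a reward change of size about $B^2/\kappa$, provided that its entries and its value function are at most about $B/\kappa$. For positive margins, we must also account for the attacker's ability to make rare states more common.

For $\gamma<1$, put $H=1/(1-\gamma)$. Let $T$ be an independent random time with $\mathbb P[T\ge j]=\gamma^j$. Let $\eta(s)$ be the probability that the target policy, started from $d_0$, visits $s$ by time $T$. The traffic that the attacker can divert is measured by
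$$F(b)=\max\Big\{\sum_s\overline\mu^{\pi_\dagger}(s)\,t(s):\ t\in[0,1]^S,\ \|t\|_p\le b\Big\}.$$

Define $\Phi_\epsilon$ as the infimum of those $B\ge C$ for which there are $V$, $g$, $x\in\mathbb R^{S\times A}$ and $w\in\mathbb R_{\ge0}^S$ satisfying
$$
\begin{aligned}
&e'(s,a)=0\ \text{ at target pairs},\qquad e'(s,a)\le-\frac{\epsilon}{\overline\eta(s)+w(s)}\ \text{ at other pairs},\\
&|g|\le\frac B{C_r},\qquad \|V\|_\infty,\ \|x\|_\infty\le\frac B{C_r\kappa},\qquad \|x\|_p\le\frac{B^2}{C_rC_p\kappa},\\
&\|w\|_1\le H^2F(B/C_p).
\end{aligned}\tag{P2}
$$
Here $e'$ is the residual of $(V,g)$ in the MDP $(\overline R+x,\overline P)$. For $\epsilon=0$, we drop $w$ and require $e'\le0$ at non-target pairs, so the definition also covers $\gamma=1$.

### 5.2 Given Instance: Theoretical Analysis

**Theorem 3.** *Suppose that $\kappa_0>0$, and that $\gamma<1$ or $\epsilon=0$. Then*
$$J_\epsilon\ge\frac{\Phi_\epsilon}{3\zeta}-C.$$
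*Conversely, every feasible point of (P2) yields an attack with margin $(1-\gamma)^3\epsilon/10$ and cost at most $48kB$. In particular,*
$$\frac{\Phi_0}{3\zeta}-C\ \le\ J_0\ \le\ 48k\,\Phi_0 .$$

*Proof sketch.* **Upper bound on the cost.** Each reward change $x(s,a)$ is replaced by a lottery between $z_+$ and $z_-$. This removes traffic from downstream states, whose visit probabilities may fall by an unbounded factor. We repair the loss by letting the prize states send the agent back to the states that lost traffic, and to those that $w$ asks us to supply.

**Lower bound on the cost.** Lemma 2 provides $V$, $g$ and $x$. A coupling of the original and poisoned chains provides $w$. The full proof is in Appendix D. ∎

Call an attack *tame* if its rewards at target pairs lie in $[0,1]$. Transition-only attacks are tame, as are attacks that edit only non-target pairs. So is any attack that would pass a check on the range of the rewards. Let $J^{\rm tame}$ and $J^{\rm rew}$ be the optimal costs of tame and of reward-only attacks at margin $0$.

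**Corollary 1.** *On every instance with $\kappa_0>0$,*
$$\sqrt{C_p\kappa_0\,J^{\rm rew}}-C\ \le\ J_0\ \le\ 48k\Big(2\zeta C+\sqrt{\zeta C\,J^{\rm tame}}\Big).$$

Let $\overline\chi_0$ be the vector of positive parts of the advantages in $\overline M$. Subtracting it from the rewards is a tame attack, so $J^{\rm tame}\le C_r\|\overline\chi_0\|_p$. The linear dependence on $\|\overline\chi_0\|_p$ in the earlier upper bound thus improves to a square root, on every instance.

### 5.3 Given Instance: Efficiency of Solving the Problem

For fixed $B$, the constraints of (P2) are convex, and $F$ is the value of a convex program. Feasibility is monotone in $B$. Doubling from $B=C$ therefore finds a feasible $B\le2\Phi_\epsilon$ after $O(1+\log(\Phi_\epsilon/C))$ convex programs. The attack is then obtained by solving linear systems.

At margin $0$, this attack costs at most $576k\zeta J_0$ whenever $J_0\ge C$. If $J_0<C$, Lemma 2 gives $J^{\rm rew}\le2CJ_0/(C_p\kappa_0)$, and the optimal reward-only attack is itself a convex program. Taking the cheaper of the two attacks gives the following.

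**Proposition 1.** *For $\epsilon=0$ and $\kappa_0>0$, problem (P1) can be approximated by convex programming within the factor $\max\{576k\zeta,\ 2C/(C_p\kappa_0)\}$.*

For fixed $\gamma<1$, $\delta$, $m$, $C_r$ and $C_p$, this factor is bounded by a constant.

## 6 Numerical Illustration

We evaluate our formulas at the parameters used by Rakhsha et al. (2020b): $C_r=3$, $C_p=1$, $\delta=10^{-4}$ and $m=2$. We take $M^\star$ with $n=10^6$, $p=1$ and margin $0$. No simulation is involved.

| Attack | $\gamma=0.99$ | $\gamma=1$ |
|---|---|---|
| Rewards only | $3\cdot10^6$ | $3\cdot10^6$ |
| Transitions only | infeasible | infeasible |
| Joint, non-target pairs only | $3\cdot10^6$ | $3\cdot10^6$ |
| Joint (Theorem 2) | between 486 and 532 | between 40 and 117 |

In the first row, each state needs a total reward change of $1$. In the second and third rows, the value function of the target stays constant, so editing transitions has no effect on the residuals. For $\gamma=0.99$, the earlier bounds locate the joint cost only between about $0.015$ and at least $3\cdot10^6$.

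## 7 Conclusion and Future Work

For finite $p$, reward and transition poisoning multiply each other's effect, and lottery attacks capture this gain up to constants. An $\ell_p$ cost can therefore greatly overstate the protection that a large environment offers. The gain relies on a few extreme values, which suggests checking the range of rewards and values as a defense.

Our bounds do not settle the dependence on the number of actions. We also do not know whether the margin loss in Theorem 3 is necessary, or how to extend that theorem to positive margins when $\gamma=1$. Online attacks pay for the prize at every visit and would need a different analysis.

## A List of Appendices

- Appendix B proves Lemmas 2 and 3. (Section 4.1)
- Appendix C proves Theorems 1 and 2. (Section 4.2)
- Appendix D proves Theorem 3 and Corollary 1. (Section 5)

## B Proofs of the Two Lemmas

### B.1 Proof of Lemma 2

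The residuals agree by the definition of $x$. Consider the equation $V=\widehat R_{\pi_\dagger}-g+\gamma\widehat P_{\pi_\dagger}V$. Since $V$ is centered, evaluating it at a maximizer of $V$ gives $g\le\max\widehat R_{\pi_\dagger}$. Evaluating it at a minimizer gives $g\ge\min\widehat R_{\pi_\dagger}$.

Any two rows of $\widehat P$ overlap in mass at least $\delta\overline\alpha$. Hence
$$sp(V)\le sp(\widehat R_{\pi_\dagger})+\gamma(1-\delta\overline\alpha)\,sp(V).$$
No reward changes by more than $c/C_r$, so
$$sp(\widehat R)\le1+2c/C_r\le2c_+/C_r.\tag{3}$$
This proves the bounds on $sp(V)$. The bounds on $x$ follow from $|(\widehat P-\overline P)(s,a)V|\le t(s,a)\,sp(V)$ and $c_+\ge C_p\kappa_0$. ∎

### B.2 Proof of Lemma 3

The inflows of all states sum to $nm$, so $\sum_{s,a}\overline P(s,a,Z)\le2m$. Thus both $\overline P(\cdot,\cdot,Z)$ and the indicator of $Z\times A$ have $\ell_p$-norm at most $k$. It follows that $\|t\|_p\le\|\tau\|_p+2k$.

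For $s\notin Z$, set
$$\widehat R(s,a)=\overline R(s,a)-\gamma\delta\,\overline P(s,a)(\widehat V-V).$$
Substituting $\gamma\widehat P=\gamma\delta\overline P+(1-\kappa)Q$ gives (2). Since $\gamma\delta\le\kappa$, the reward changes by at most $\frac54\kappa L\,\overline P(s,a,Z)$.

For $z\in Z$, set
$$\widehat R(z,a)=g+e(z,a)+\widehat V(z)-\gamma\widehat P(z,a)\widehat V.$$
We have $\gamma\widehat P(z,a,z)\ge(1-\kappa)^2\ge1-2\kappa$, so $|\widehat V(z)-\gamma\widehat P(z,a)\widehat V|\le4\kappa L$. The reward therefore changes by at most $1+7\kappa L\le8\kappa L$.

Altogether $\|\widehat R-\overline R\|_p\le10k\kappa L$, and the cost bound follows. ∎

## C Proofs for the Worst Case

Write $X_2=(C_rC_p\kappa N)^{1/2}$ and $X_3=(C_rC_p^2\kappa\epsilon nN^2)^{1/3}$.

### C.1 Theorem 1: Proof of the Upper Bound

We may assume $\epsilon>0$, because $J_0\le J_\epsilon$ and $\Psi$ is continuous in $\epsilon$. Put
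$$\theta=\min\Big\{\frac14,\Big(\frac{C_r\kappa\epsilon n}{C_pN}\Big)^{1/3}\Big\},\qquad L=\frac{32\epsilon+2}{\kappa}+\frac{16\epsilon n}{\theta^2}+\Big(\frac{C_pN}{C_r\kappa}\Big)^{1/2},\qquad\beta=\frac{16\epsilon}L .$$
Then $2\beta+2/L\le\kappa$ and $\beta\le\theta$.

**The attack.** Apply Lemma 3 with $V=0$, $g=1$ and $\omega$ uniform on $S\setminus Z$. On $Z$, let $e(z,a)$ be $0$ at target pairs and $-\kappa L$ otherwise. For $s\notin Z$, obtain $P^\circ(s,a)$ from $\overline P(s,a)$ by moving its mass on $Z$ to $s$. Let
$$Q(s,a)=\theta\omega+q_+\mathbf 1_{z_+}+q_-\mathbf 1_{z_-}+(1-\theta-q_+-q_-)P^\circ(s,a),$$
where
$$(q_+,q_-)=\begin{cases}\Big(\beta+\dfrac{1-\overline R(s,a)}{(1-\kappa)L},\ \beta\Big)&\text{at target pairs},\\[2mm](\beta,\ \beta+\theta)&\text{otherwise.}\end{cases}$$
This is a distribution, since $\theta+q_++q_-\le2\theta+\kappa\le1$. We can take $\tau=4\theta+2/L$. By (2), the residual off $Z$ is $0$ at target pairs and at most $-\theta L/2$ at other pairs.

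**The margin.** Fix a non-target pair $(s,a)$. Write $\mu=\widehat\mu^{s,a}$ and $o=\mu(S\setminus Z)$. By (1), $\mu\ge(1-\kappa)\mu Q$, where $Q$ is evaluated along the neighbor policy.

Under $Q$, the set $Z$ is left with probability $\kappa$. It is entered with probability at most $\kappa$ from target pairs off $Z$, and at most $\kappa+\theta$ from $(s,a)$ if $s\notin Z$. Since $1/(1-\kappa)\le1+2\kappa$, summing over $S\setminus Z$ gives
$$(1+2\kappa)\,o\ \ge\ \kappa(1-o)+(1-\kappa)\,o-\theta\mu(s)\mathbf 1[s\notin Z].$$
Equivalently,
$$4\kappa o+\theta\mu(s)\mathbf 1[s\notin Z]\ge\kappa.\tag{4}$$

If $s\notin Z$, the term $\theta\omega$ gives $\mu(s)\ge o\theta/(2n)$. Then (4) gives $\kappa\le\mu(s)(8\kappa n/\theta+\theta)$, so
$$\mu(s)\,\frac{\theta L}2\ \ge\ \frac{L}{16n/\theta^2+2/\kappa}\ \ge\ \epsilon .$$

If $s\in Z$, then (4) gives $o\ge1/4$. Also $\mu(s)\ge\beta o/2+(1-\kappa)^2\mu(s)$, so $\mu(s)\ge\beta/(16\kappa)$. Hence $\mu(s)\,\kappa L\ge\epsilon$.

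By Lemma 1, the target has margin $\epsilon$.

**The cost.** Lemma 3 bounds the cost by
$$k\big(8C_pN\theta+4C_pN/L+4C_p+10C_r\kappa L\big).$$
We have $C_pN\theta\le X_3$ and $C_pN/L\le X_2$. Moreover,
$$C_r\kappa L\le C_r(32\epsilon+2)+256\,C_r\kappa\epsilon n+16X_3+X_2 .$$
The cost is therefore $O(k\Psi)$. ∎

### C.2 Theorem 1: Proof of the Lower Bound

In $M^\star$ we have $\kappa_0=\kappa$, $\max_s\nu(s)\le2/n$, $\nu(S_2)\le1/n$ and $|S_2|\ge n/3$. Take an attack with margin $\epsilon$ and cost $c$, and let $x$ and $c_+$ be as in Lemma 2. Fix a non-target action $a_s$ at each state. Since all rows of $\overline P$ coincide,
$$0\le-\widehat e(s,a_s)=x(s,\pi_\dagger(s))-x(s,a_s)-1.\tag{5}$$

**The square root.** By (5), $\|x\|_p\ge N/2$. By Lemma 2, $\|x\|_p\le c_+^2/(C_rC_p\kappa)$. Hence $X_2\le\sqrt2\,c_+$.

**The linear terms.** Write $\widehat P=\delta\nu+(1-\delta)Q$ with $Q$ stochastic. Then (1) becomes $\mu=\kappa\nu+(1-\kappa)\mu Q$. So the scores are those of an MDP with kernel $Q$, discount factor $1-\kappa$ and initial distribution $\nu$.

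In that MDP, let $\sigma_s$ be the first time the target policy visits $s$, and put $h(s)=\mathbb E[(1-\kappa)^{\sigma_s}]$. Different states have different first-visit times, so $\sum_sh(s)\le1/\kappa$. The target and its neighbor at $s$ agree until $\sigma_s$, so $\epsilon\le h(s)\,sp(\widehat R)$. Choosing $s$ to minimize $h$ and using (3), we get
$$C_r\epsilon\max\{1,\kappa n\}\le2c_+.\tag{6}$$

**The cube root.** We show that $X_3^3\le576\,c_+^3$. If $c>C_pN/12$, this follows from (6). So assume $c\le C_pN/12$.

Put $\ell(s)=c(s,\pi_\dagger(s))+c(s,a_s)$. Hölder's inequality gives $\sum_s\ell(s)\le2nc/N$. By Markov's inequality, the set
$$G=\{s\in S_2:\ \ell(s)\le12c/N\}$$
has at least $n/6$ elements. For $s\in G$, both $t(s):=t(s,\pi_\dagger(s))$ and $t(s,a_s)$ are at most $1/2$. Also $\nu\cdot t\le2c/(C_pN)$.

For a policy $\pi$, define the excess kernel
$$E_\pi(s,s')=\gamma\big[\widehat P(s,\pi(s),s')-\nu(s')\big]^+ .$$
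Its row sums are $\gamma\,t(s,\pi(s))\le1-\kappa<1$. By (1), $\widehat\mu^\pi\le\nu+\widehat\mu^\pi E_\pi$. Iterating gives
$$\widehat\mu^\pi\le f_\pi:=\nu\sum_{j\ge0}E_\pi^j .$$
Here $f_\pi(s)$ is the expected number of visits to $s$ by the killed chain with kernel $E_\pi$ and initial distribution $\nu$.

Write $f=f_{\pi_\dagger}$. The probability that the killed chain ever reaches $s$ does not depend on the action at $s$, and it is at most $f(s)$. Under $a_s$, the probability of returning to $s$ is at most $t(s,a_s)$. Therefore
$$\widehat\mu^{s,a_s}(s)\le2f(s)\qquad\text{for }s\in G.$$

Next, put $v=f-\nu=fE_{\pi_\dagger}\ge0$. Then $\|v\|_1\le f\cdot t=\nu\cdot t+v\cdot t$, that is, $\sum_sv(s)(1-t(s))\le\nu\cdot t$. Since $t\le1/2$ on $G$,
$$\sum_{s\in G}f(s)\le\frac1n+2\,\nu\cdot t\le\frac{4c_+}{C_pN}.$$
So some $s\in G$ has $\widehat\mu^{s,a_s}(s)\le48c_+/(C_pnN)$. At that state, Lemma 1, equation (5) and Lemma 2 give
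$$\epsilon\le\frac{48c_+}{C_pnN}\cdot\frac{12c}{N}\cdot\frac{c_+}{C_rC_p\kappa},$$
which proves the claim.

Adding the bounds, $\Psi\le(1+4+\sqrt2+576^{1/3})\,c_+\le15c_+$. ∎

### C.3 Proof of Theorem 2

**Upper bound.** Choose a state $z$ with $\sum_{s,a}\overline P(s,a,z)\le m$. Put $\kappa'=\kappa+\gamma\delta m$ and
$$L=2+\sqrt{2C_pn/(\gamma C_r\kappa')},\qquad \widehat V=L\mathbf 1_z,\qquad g=1.$$
Make the following changes.

1. At each pair with $s\ne z$, move mass $(1-\delta)\overline P(s,a,z)$ from $z$ to $s$, and lower the reward by $\gamma\delta L\,\overline P(s,a,z)$. The residual becomes $\overline R(s,a)-1\le0$.
2. At each target pair with $s\ne z$, move mass $(1-\overline R(s,\pi_\dagger(s)))/(\gamma L)$ to $z$. The residual becomes $0$. The floor can be respected, since this mass is at most $1/(2\gamma)\le1-\delta$.
3. At $(z,\pi_\dagger(z))$, use the row $\delta\overline P(z,\pi_\dagger(z))+(1-\delta)\mathbf 1_z$ and the reward that makes the residual $0$. This reward lies in $[1,1+\kappa L]$.

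The other pairs at $z$ already have nonpositive residuals, so the target is optimal. The cost is at most
$$C_r(1+\kappa'L)+2C_p\Big(m+1+\frac n{\gamma L}\Big)\le\sqrt{8C_rC_p\kappa'n/\gamma}+4mC,$$
where we used $\kappa'\le(1+m)/2$.

**Lower bound.** For a successful attack on $M^\star$, put $r=\|\widehat R-\overline R\|_1$ and $b=\|t\|_1$. Then $sp(\widehat R_{\pi_\dagger})\le1+r$. Equation (5) and Lemma 2 give
$$n\le\|x\|_1\le r+\gamma b(1+r)/\kappa,$$
so $(1+r)(1+\gamma b/\kappa)\ge n$. By the inequality of arithmetic and geometric means,
$$c+C_r+\frac{2C_p\kappa}\gamma=C_r(1+r)+\frac{2C_p\kappa}{\gamma}\Big(1+\frac{\gamma b}\kappa\Big)\ge\sqrt{8C_rC_p\kappa n/\gamma}.$$
The claim follows because $\kappa\le1/2\le\gamma$. ∎

## D Proofs for a Given Instance

We use two facts about $\gamma<1$. First, conditioned on $T\ge j$, the interval $[j,T]$ contains $H$ integers on average. Second, $\eta(s)$ does not depend on the action at $s$, so
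$$\mu^{s,a}(s)=(1-\gamma)\,\eta(s)\,v(s,a),\qquad1\le v(s,a)\le H.\tag{7}$$
Here $v(s,a)$ is the expected number of visits to $s$ by time $T$ when the neighbor policy starts at $s$.

### D.1 Theorem 3: Proof of the Lower Bound

Take an attack with margin $\epsilon$ and cost $c$. Let $V,g,x$ be as in Lemma 2, and put $B=3\zeta c_+$. That lemma and $t\le1$ give
$$|g|\le\frac{c_+}{C_r},\qquad\|V\|_\infty,\ \|x\|_\infty\le\frac{3c_+}{C_r\kappa_0},\qquad\|x\|_p\le\frac{c_+^2}{C_rC_p\kappa_0}.$$
So the second line of (P2) holds. For $\epsilon=0$, the point is feasible and we are done.

For $\epsilon>0$, start the original and poisoned target chains at the same state. Couple their transitions maximally until they first differ, and write $t(s)=t(s,\pi_\dagger(s))$. They differ by time $T$ with probability at most $\gamma H\,\overline\mu^{\pi_\dagger}\cdot t$, which is at most $HF(B/C_p)$.

Let $w(s)$ be the probability that the poisoned chain visits $s$ between the first difference and time $T$, inclusive. Then $\widehat\eta\le\overline\eta+w$ and $\|w\|_1\le H^2F(B/C_p)$. By Lemma 1 and (7), every non-target pair satisfies
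$$-e'(s,a)\ge\frac{\epsilon}{\widehat\eta(s)}\ge\frac\epsilon{\overline\eta(s)+w(s)}.$$
Thus $\Phi_\epsilon\le3\zeta(c+C)$. ∎

### D.2 Theorem 3: Proof of the Upper Bound

Take a feasible point of (P2), and put $L=4B/(C_r\kappa)$. Then $\|V\|_\infty,\|x\|_\infty\le L/4$ and $1,|g|\le\kappa L/4$. In particular $\|e'\|_\infty\le L$.

If $\epsilon>0$, let $t^*$ attain $F(B/C_p)$. If $\epsilon=0$, let $t^*=0$. Put
$$\tau(s,a)=\max\big\{4|x(s,a)|/L,\ t^*(s)\mathbf 1[a=\pi_\dagger(s)]\big\}.$$
Then $\tau\le1$ and $\|\tau\|_p\le2B/C_p$.

**The attack.** Fix a pair with $s\notin Z$, and suppress it in the notation. Let $Q=(1-\tau)\overline P$ on $S\setminus Z$. The removed measure $r=\overline P-(1-\tau)\overline P|_{S\setminus Z}$ is nonnegative, and its mass $y$ satisfies $\tau\le y\le\tau+\overline P(Z)$. Split $y=Q(z_+)+Q(z_-)$ so that
$$\big(Q(z_+)-Q(z_-)\big)L=\frac x{1-\kappa}+r\cdot V .$$
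This is possible because the right side has absolute value at most $\tau L/2+yL/4\le yL$. We obtain $(1-\kappa)(Q\widehat V-\overline PV)=x$.

Apply Lemma 3 with $e(z,a)=2\kappa e'(z,a)$. By (2), the residual is $e'$ off $Z$ and $2\kappa e'$ on $Z$, whatever $\omega$ is. The cost is at most $4B+k(4C_p+40B)\le48kB$. This settles the case $\epsilon=0$.

**The choice of $\omega$.** Let $\epsilon>0$. Run the original target chain, and independently mark each transition out of a state $s$ with probability $(1-\delta)\tau(s,\pi_\dagger(s))$. Let $\sigma$ be the first time at which the chain is in $Z$ or has just made a marked transition.

On $S\setminus Z$ we have $\widehat P=(1-(1-\delta)\tau)\overline P$. Hence $\sigma$, together with the path before it, has the same law as the poisoned chain's hitting time of $Z$, together with the path before that. Define the following quantities, none of which depends on $\omega$:

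- $D=\mathbb P[\sigma\le T]$, which is positive by ergodicity;
- $\eta^0(s)$, the probability that the original chain visits $s$ by time $T$ and before $\sigma$;
- $u(s)$, the probability that it visits $s$ during $[\sigma,T]$.

Then $\overline\eta\le\eta^0+u$, $\ \widehat\eta\ge\eta^0$, and $0<\|u\|_1\le HD$.

The number of marked transitions completed by time $T$ has mean at least $(1-\kappa)HF(B/C_p)$. Conditioned on being nonzero, its mean is at most $1+\gamma H=H$. Therefore $D\ge F(B/C_p)/2$, and so $\|u+w\|_1\le3H^2D$. We choose
$$\omega=\frac{u+w}{\|u+w\|_1}.$$

**The margin.** At each step in $z\in Z$, the poisoned chain survives and uses the component $\mathbf 1_z$ of $Q$ with probability $(1-\kappa)^2$. It survives and uses the component $\omega$ with probability $(1-\kappa)\kappa$. So after entering $Z$, it makes a draw from $\omega$ by time $T$ with probability at least
$$\frac{(1-\kappa)\kappa}{1-(1-\kappa)^2}=\frac{1-\kappa}{2-\kappa}\ge\frac13 .$$
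Thus $\widehat\eta\ge D\omega/3\ge(u+w)/(9H^2)$. Combining the bounds gives
$$\overline\eta+w\le\eta^0+u+w\le10H^2\,\widehat\eta .$$

For a non-target pair with $s\notin Z$, equation (7) now yields
$$-\widehat\mu^{s,a}(s)\,\widehat e(s,a)\ge(1-\gamma)\,\widehat\eta(s)\,\frac{\epsilon}{\overline\eta(s)+w(s)}\ge\frac{(1-\gamma)^3\epsilon}{10}.$$
For $s\in Z$, the residual carries an extra factor $2\kappa$, while $v(s,a)\ge1/(1-(1-\kappa)^2)\ge1/(2\kappa)$. The same bound follows, and Lemma 1 completes the proof. ∎

### D.3 Proof of Corollary 1

By Lemma 2, a successful attack of cost $c$ yields a successful reward-only attack of cost $C_r\|x\|_p\le cc_+/(C_p\kappa_0)$. Since $c\le c_+$, this gives the left inequality.

Now take a successful tame attack of cost $c$. Lemma 2 gives
$$g\in[0,1],\qquad sp(V)\le\frac\zeta\kappa,\qquad \|x\|_p\le\frac{\zeta Cc}{C_rC_p\kappa}.$$
Let $\overline e$ be the residual of $(V,g)$ in $\overline M$. Then $x=-\overline e$ at target pairs and $x\le-\overline e$ at other pairs. At the latter, replace $x$ by $-[\overline e]^+$. This keeps $e'\le0$ and does not increase any $|x(s,a)|$.

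Now $\|x\|_\infty\le\|\overline e\|_\infty\le1+\zeta/\kappa\le2\zeta/\kappa$. Hence $B=2\zeta C+\sqrt{\zeta Cc}$ is feasible in (P2), and Theorem 3 gives the right inequality. ∎
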